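# On Sparse Reconstruction by Thresholding from Most Translates of a Single Sampling Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thresholding needs quadratically many random samples to recover all $M$-sparse trigonometric polynomials from one sampling set. We show that this obstruction is confined to a small fraction of the translates of the set. If $N/\log^4(3N)\ge C\theta^{-1}MR^2\log(2D/\epsilon)$, where $D$ is the number of admissible frequencies, then with probability at least $1-\epsilon$ a random set $X$ of $N$ points has the following property. *Every* $M$-sparse polynomial of dynamic range at most $R$, even one chosen with knowledge of $X$, is recovered by thresholding from $X+t$ for all $t$ outside a set of measure $\theta$, which depends on the polynomial. The same holds for correctness of the first step of orthogonal matching pursuit, with no restriction on the dynamic range. Both statements follow from a new maximal inequality. For thresholding on a sufficiently long interval of frequencies and small $\theta$, no sampling set does better than $\min\{MR^2/\theta,M^2R^2\}$ points, up to a logarithm.

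**Key Words:** random sampling, trigonometric polynomials, thresholding, greedy algorithms, maximal inequality, chaining.

**AMS Subject classification:** 94A20, 42A05, 60E15.

## 1 Introduction

A trigonometric polynomial with $M$ nonzero coefficients of comparable size, out of $D$ possible ones, can be reconstructed from $N=\mathcal O(M\log D)$ random samples by keeping the $M$ frequencies that correlate best with the data [10]. This guarantee concerns a polynomial fixed before the sampling set $X$ is drawn. Rauhut [12] showed that the order matters. If $N$ is below a constant multiple of $M^2$, one can use $X$ to build a polynomial on which thresholding fails. He obtained a similar result for the first step of orthogonal matching pursuit (OMP), with $M^{3/2}$ in place of $M^2$.

The phases in that counterexample are tuned to the positions of the sampling points. Suppose that the pattern $X$ is known to everybody, but sampling starts at a random time $t$, so that the points actually used are $X+t$. Can one still build a polynomial that defeats thresholding? More precisely, *on what fraction of the translates of $X$ can a single polynomial fail?*

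We show that for random $X$ this fraction is at most $MR^2/N$ up to logarithmic factors, where $R$ is the dynamic range. Hence a single set of nearly linear size serves all sparse polynomials of bounded dynamic range, each at most starting times. Conversely, on a sufficiently long interval of frequencies, every sampling set with fewer than a small multiple of $M^2R^2$ points admits a polynomial that fails on a fraction of order $\min\{1,MR^2/(N\log N)\}$.

To our knowledge the question has not been considered before. The known bounds for thresholding that allow the polynomial to depend on $X$ are quadratic in $M$ [10], as are the deterministic Fourier recovery bounds with an $\ell_\infty$ guarantee in [11]. Uniform recovery from nearly linearly many samples is available for Basis Pursuit [5, 13] and for iterative methods such as OMP with extra steps [17, 18], but these do not rely on a single pass of correlations.

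Two other lines of work are closer in spirit. Thresholding succeeds on incoherent dictionaries when the coefficients have independent random signs [14]. A translation, however, supplies only pairwise orthogonal phases, and we show that optimal coherence is then insufficient. Sparse Fourier algorithms such as [7] do use random shifts, but they control all frequencies by taking medians over independent repetitions. We use one shift and leave the algorithm unchanged.

## 2 Notation and Previous Results

We work with the two probability models of [10, 12]. The group $G$ is either

1. the torus $[0,1)^d$, or
2. the grid $\frac1m\mathbb Z_m^d$, $m\ge2$,

and $\mu$ is its uniform probability measure. A *random sampling set* $X=(x_1,\dots,x_N)$ consists of independent points with law $\mu$. Let $\Gamma\subset\mathbb Z^d$ have $D\ge2$ elements, distinct modulo $m$ in the second model. Write $e_k(x)=e^{2\pi ik\cdot x}$, and let $\Pi_\Gamma$ be the space of polynomials $f=\sum_{k\in\Gamma}c_ke_k$. The support of $c$ is denoted by $T$. We call $f$ *$M$-sparse* if $|T|\le M$. Its *dynamic range* is $\max_T|c_k|/\min_T|c_k|$. The letters $C$ and $\gamma$ denote large and small positive absolute constants, which may change from line to line.

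The normalized correlations computed from the samples on $X+t$ are
$$
z_\ell(t)=\frac1N\sum_{j=1}^Nf(x_j+t)\overline{e_\ell(x_j+t)}=\sum_{k\in\Gamma}c_k\,h(k-\ell)\,e_{k-\ell}(t),
\qquad h(n)=\frac1N\sum_{j=1}^Ne_n(x_j).
\tag{2.1}
$$
The *coherence* of $X$ is $\max_{k\neq\ell}|h(k-\ell)|$. Our main object is the maximal error
$$
\Delta_Xf(t)=\max_{\ell\in\Gamma}|z_\ell(t)-c_\ell|.
$$

Thresholding is given $|T|$, the sampling points and the sample values. It selects the $|T|$ largest correlations and fits their coefficients by least squares. Counting ties as failures, we say that *thresholding fails at $t$* if
$$
\min_{k\in T}|z_k(t)|\le\max_{\ell\in\Gamma\setminus T}|z_\ell(t)|.
$$
OMP begins by selecting the largest correlation. Its *first step fails at $t$* if the same inequality holds with $\max_{k\in T}$ on the left. In that case thresholding fails too.

**Theorem 2.1** (Kunis and Rauhut [10]). *Let $X$ be random and $\epsilon\in(0,1)$.*

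*(a) For each fixed $f\in\Pi_\Gamma$, with probability at least $1-\epsilon$,*
$$
\Delta_Xf(0)\le C\left(\sqrt{\frac{\log(2D/\epsilon)}N}\,\|c\|_2+\frac{\log(2D/\epsilon)}N\|c\|_1\right).
\tag{2.2}
$$
*If $N\ge CMR^2\log(2D/\epsilon)$, thresholding recovers a fixed $M$-sparse polynomial of dynamic range at most $R$ with that probability.*

*(b) If $N\ge CM^2R^2\log(2D/\epsilon)$, then with probability at least $1-\epsilon$ thresholding recovers all such polynomials.*

Inequality (2.2) is [10, Lemma 3.2] with a union bound. The class of polynomials in (b) is translation invariant, so (b) holds on all translates of $X$ at once.

For the least squares step we use a consequence of the restricted isometry property [5, Theorem 12.32].

**Theorem 2.2.** *If $X$ is random and $N\ge CM\log^3(3N)\log(2D/\epsilon)$, then with probability at least $1-\epsilon$ no nonzero $M$-sparse polynomial vanishes on $X$, and hence none vanishes on a translate of $X$.*

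## 3 Main Results

For $\epsilon\in(0,1)$ put
$$
L=\log(3N),\qquad \Lambda=L^2\log(2D/\epsilon).
$$
Our first result says that, in the mean square over translates, (2.2) holds for all polynomials simultaneously. Only powers of $\log N$ are lost.

**Theorem 3.1.** *Let $X$ be random, in either model. With probability at least $1-\epsilon$, every $f\in\Pi_\Gamma$ satisfies*
$$
\|\Delta_Xf\|_{L^2(\mu)}\le CL\left(\sqrt{\frac\Lambda N}\,\|c\|_2+\frac\Lambda N\,\|c\|_1\right).
\tag{3.1}
$$

The difficulty is that the maximizing frequency may depend on $t$, while $f$ may depend on $X$. The closest estimate we know is the restricted isometry bound for random Gabor systems of Krahmer, Mendelson and Rauhut [9, Theorem 1.3]. It gives an analogous inequality on $\mathbb Z_m$ when the centered sampling measure is replaced by independent random signs on the *whole* group. In (3.1) the number of points may be far smaller than $D$, and $\Gamma$ is arbitrary.

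**Theorem 3.2.** *Let $X$ be random, in either model. Let $M,R\ge1$ and $\theta,\epsilon\in(0,1)$, and suppose that*
$$
\frac N{\log^4(3N)}\ge C\,\frac{MR^2}\theta\,\log(2D/\epsilon).
\tag{3.2}
$$
*Then with probability at least $1-\epsilon$ both of the following hold.*

*(a) For every $M$-sparse $f$ of dynamic range at most $R$, thresholding reconstructs $f$ from $X+t$ for all $t$ outside a set of measure at most $\theta$.*

*(b) For every nonzero $M$-sparse $f$, of any dynamic range, the first step of OMP fails on a set of measure at most $\theta$.*

For (b) one may take $R=1$. We make no claim about the later steps of OMP.

The dependence on $\theta$ comes from Chebyshev's inequality, and one might hope to replace $1/\theta$ by $\log(1/\theta)$. For thresholding this is impossible, however the sampling set is designed.

**Theorem 3.3.** *Let $d=1$ and $\Gamma=\{0,\dots,D-1\}$, in either model. Suppose that $M\ge2$, $R\ge1$,*
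$$
N\le2^{-13}M^2R^2\qquad\text{and}\qquad D\ge CN\log(3N).
$$
*For every $X\in G^N$ there is an $M$-sparse polynomial of dynamic range at most $R$ for which thresholding fails on a set of measure at least*
$$
\gamma\min\left\{1,\frac{MR^2}{N\log(3N)}\right\}.
$$

Thus, for $\theta<\gamma$ and on intervals with $D\ge CN\log(3N)$, Theorems 2.1(b), 3.2 and 3.3 determine the least size of a set with property (a). It is
$$
\min\{MR^2/\theta,\;M^2R^2\}
$$
up to logarithmic factors in $N$ and $D$.

We do not claim that the power of $\log N$ in (3.2) is optimal. Some loss compared with Theorem 2.1(a) is necessary, however, even if one asks for just one good translate.

**Theorem 3.4.** *Let $X$ be random in the second model with $m=2$, $\Gamma=\mathbb Z_2^d$, $M=4^n$ and $d\ge4n$. Suppose that*
$$
CM\log D\le N\le\gamma M\log M\log D.
$$
*With probability at least $1-1/D$ there is a polynomial with $M$ nonzero coefficients of equal modulus for which thresholding and the first step of OMP fail at every $t\in G$.*

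Finally, Theorem 2.1(b) is proved through a coherence bound. No such argument can give Theorem 3.2.

**Proposition 3.5.** *In the second model let $m=3$, $d=4n-2$, $\Gamma=\mathbb Z_3^d$ and $M=3^n$, where $n\ge1$. There are a set $X$ of $N=M^2/3$ points with coherence $N^{-1/2}$ and a polynomial with $M$ nonzero coefficients of equal modulus for which thresholding and the first step of OMP fail at every $t\in G$.*

## 4 Proofs

### 4.1 Proof of Theorem 3.1

We express the maximal error as the supremum of an empirical process. We then apply Bernstein's inequality along a chain that is controlled in two norms, as in [15].

By (2.1), $\Delta_Xf\le\|c\|_1$, so we may assume $N\ge\Lambda$. In this subsection and in Section 5, let $M=2^I$ be the power of two with
$$
\frac N{2\Lambda}<M\le\frac N\Lambda.
\tag{4.1}
$$
For a probability measure $\nu$ on $G$ define
$$
\rho(X,\nu)=\sup\{\|\Delta_Xf\|_{L^2(\nu)}: f\text{ is }M\text{-sparse},\ \|c\|_2\le1\}.
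$$
It suffices to prove that, with probability at least $1-\epsilon$,
$$
\rho(X,\mu)\le CL\sqrt{\Lambda/N}.
\tag{4.2}
$$
Indeed, order the entries of an arbitrary $c$ by decreasing modulus and split them into blocks of length $M$. The $\ell_2$-norms of the blocks sum to at most $\|c\|_2+M^{-1/2}\|c\|_1$. Since $\Delta_X$ is sublinear, (3.1) follows.

**Step 1: finitely many shifts.** Call a probability measure $\nu$ *exact* if the $e_k$, $k\in\Gamma$, are orthonormal in $L^2(\nu)$. The exact measures form a weakly compact, metrizable convex set containing $\mu$. It is defined by $D^2$ real linear conditions, which include the total mass.

An extreme point of this set is supported on at most $D^2$ points. Otherwise there would be $D^2+1$ disjoint sets of positive measure, hence a nonzero real step function $\varphi$ with $|\varphi|\le1$ for which both $(1\pm\varphi)\nu$ are exact. By Choquet's theorem, $\mu=\mathbb E\nu$ for a random exact measure $\nu$ supported on at most $D^2$ points. We take it independent of $X$.

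We shall prove that each fixed such $\nu$ satisfies
$$
\mathbb P_X\big(\rho(X,\nu)>B\big)\le\epsilon/N,\qquad B=CL\sqrt{\Lambda/N}.
\tag{4.3}
$$
To see that this suffices, note that $\Delta_Xf(t)\le N^{-1}\sum_j|f(x_j+t)|+\|c\|_\infty$. Hence $\rho(X,\nu)\le2$ for exact $\nu$. The function $\rho$ is jointly continuous, and
$$
\rho(X,\mu)^2\le\mathbb E_\nu\,\rho(X,\nu)^2\le B^2+4\,\mathbb P_\nu\big(\rho(X,\nu)>B\big).
$$
By (4.3), Fubini's theorem and Markov's inequality, the last term is at most $4/N$ with probability at least $1-\epsilon$. This gives (4.2).

**Step 2: linearization.** Fix an exact $\nu=\sum_{a=1}^Kw_a\delta_{t_a}$ with $K\le D^2$. The matrix $\Psi_{ak}=\sqrt{w_a}\,e_k(t_a)$ has orthonormal columns. Consider triples $p=(c,g,\ell)$ in which $c$ is $M$-sparse, $g\in\mathbb C^K$, $\|c\|_2,\|g\|_2\le1$, and $\ell:\{1,\dots,K\}\to\Gamma$ is any map. Put
$$
F_p(x)=\sum_{a=1}^K\sum_{k\in\Gamma}g_a\Psi_{ak}c_k\,e_{k-\ell(a)}(x),
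\qquad
Z(F)=\frac1N\sum_{j=1}^NF(x_j)-\int F\,d\mu.
$$
Then $|F_p|\le1$, and (2.1) gives
$$
Z(F_p)=\sum_ag_a\sqrt{w_a}\,e_{\ell(a)}(t_a)\big(z_{\ell(a)}(t_a)-c_{\ell(a)}\big).
$$
Consequently $\rho(X,\nu)=\sup_p|Z(F_p)|$.

Let $\mathcal P$ be the finite set of triples for which all entries of $c$ and $g$ lie in $(6D)^{-1}(\mathbb Z+i\mathbb Z)$. Rounding real and imaginary parts toward zero moves each of $c$ and $g$ by at most $1/4$ in norm, and enlarges neither norms nor supports. Since $Z(F_p)$ is bilinear in $(c,g)$,
$$
\rho(X,\nu)\le2\max_{p\in\mathcal P}|Z(F_p)|.
\tag{4.4}
$$
The next two lemmas are the core of the argument. They are proved in Section 5.

**Lemma 4.1.** *Let $\Omega\subset G$ be finite and nonempty, and let $s\ge1$ be an integer. There is a partition of $\mathcal P$ into at most $\exp(Cs\log(2D)\log(2|\Omega|))$ cells such that, for $p,p'$ in the same cell,*
$$
\max_\Omega|F_p-F_{p'}|\le8\big(s^{-1/2}+\sqrt M/s\big).
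$$

**Lemma 4.2.** *Let $1\le s\le M$ be an integer. There is a partition of $\mathcal P$ into at most $\exp(CsL^2\log(2D))$ cells such that, for $p,p'$ in the same cell,*
$$
\|F_p-F_{p'}\|_{L^2(\mu)}\le18s^{-1/2}.
$$

**Step 3: an auxiliary sample.** We generate $X$ in two stages. First draw an array $\Omega$ of $N^4$ independent uniform points, arranged in $N$ rows of equal length. Then choose $x_j$ uniformly from row $j$, independently for each $j$. Write $\mu_\Omega$ for the empirical measure of the array.

We use Pollard's inequality in the following form [6, Theorem 9.1]. Let $\mathcal H$ be a finite class of functions with values in $[0,4]$. Suppose that its restriction to any $n$ points is covered by $A$ sup-norm balls of radius less than $\eta/8$. Then the empirical means over $n$ independent points are all within $\eta$ of their expectations, except with probability at most $8A\exp(-n\eta^2/2048)$.

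Take $n=N^4$ and
$$
\mathcal H=\{1+\operatorname{Re}F_p,\ 1+\operatorname{Im}F_p,\ |F_p-F_{p'}|^2:\ p,p'\in\mathcal P\}.
$$
Lemma 4.1 with $s=M^2$ gives a cover of radius $128/M$ with $A\le\exp(CM^2\Lambda)$. Also $N^4/M^2\ge M^2\Lambda$ by (4.1). Choosing $\eta$ to be a large constant multiple of $1/M$, we find that except with probability $8e^{-5\Lambda}$, all $p,p'\in\mathcal P$ satisfy
$$
\left|\int F_p\,d(\mu_\Omega-\mu)\right|\le\frac CM,
\qquad
\|F_p-F_{p'}\|_{L^2(\mu_\Omega)}^2\le\|F_p-F_{p'}\|_{L^2(\mu)}^2+\frac CM.
\tag{4.5}
$$

**Step 4: chaining.** Condition on an array satisfying (4.5), and put
$$
Z'(F)=\frac1N\sum_jF(x_j)-\int F\,d\mu_\Omega.
$$
This is an average of independent centered variables whose mean variance is at most $\|F\|^2_{L^2(\mu_\Omega)}$. By Bernstein's inequality, except with probability $4e^{-u}$,
$$
|Z'(F)|\le C\left(\|F\|_{L^2(\mu_\Omega)}\sqrt{\frac uN}+\frac uN\max_\Omega|F|\right).
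\tag{4.6}
$$

For $0\le i\le I$, let $\mathcal A_i$ be the common refinement of the partitions from both lemmas for $s=1,2,4,\dots,2^i$. These partitions are nested, and $|\mathcal A_i|\le\exp(C_12^i\Lambda)$. Choose a representative in each cell of $\mathcal A_i$, and let $\pi_ip$ represent the cell containing $p$. The *links* of level $i\ge1$ are the functions $F_{\pi_ip}-F_{\pi_{i-1}p}$, and those of level $0$ are the $F_{\pi_0p}$.

There are at most $|\mathcal A_i|$ links of level $i$. By the two lemmas, (4.5) and $2^i\le M$, each such link $F$ satisfies
$$
\|F\|_{L^2(\mu_\Omega)}\le C2^{-i/2},\qquad\max_\Omega|F|\le C\sqrt M\,2^{-i}.
$$
Apply (4.6) with $u=(C_1+5)2^i\Lambda$. Except with probability $4\sum_i\exp(-5\cdot2^i\Lambda)\le8e^{-5\Lambda}$, every link satisfies
$$
|Z'(F)|\le C\big(\sqrt{\Lambda/N}+\sqrt M\,\Lambda/N\big)\le C\sqrt{\Lambda/N}.
$$
Lemma 4.1 with $s=M$ bounds the remainder deterministically:
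$$
|Z'(F_p-F_{\pi_Ip})|\le32M^{-1/2}\le C\sqrt{\Lambda/N}.
$$
Summing over the $I+1\le2L$ levels and using (4.4) and (4.5), we obtain $\rho(X,\nu)\le B$ except with probability $16e^{-5\Lambda}$. Since $\Lambda\ge\max\{L,\log(1/\epsilon)\}$ and $L>1$, this probability is at most $\epsilon/N$. This proves (4.3). ∎

### 4.2 Proof of Theorem 3.2

Apply Theorems 2.2 and 3.1 with $\epsilon/2$. Condition (3.2) gives $M\Lambda\le N$. Since $\|c\|_1\le\sqrt M\|c\|_2$, every $M$-sparse $f$ satisfies
$$
\|\Delta_Xf\|_{L^2(\mu)}^2\le\frac{CL^2\Lambda}N\|c\|_2^2\le\frac{CL^2\Lambda M}N\|c\|_\infty^2\le\frac\theta{4R^2}\|c\|_\infty^2.
$$
For $f\ne0$, it follows that $\Delta_Xf(t)<\|c\|_\infty/(2R)$ outside a set of measure at most $\theta$. At such $t$ the largest correlation is attained only on $T$, which proves (b). If the dynamic range is at most $R$, then also $\Delta_Xf(t)<\frac12\min_T|c_k|$, so thresholding selects $T$. By Theorem 2.2 the least squares step returns $c$. ∎

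### 4.3 Proof of Theorem 3.3

**Step 1: a level set of $h$.** Put $\lambda=\lceil\log_2(8N)\rceil$ and $J=1024N\lambda$, so that $D\ge J+2$. The matrix $(h(k-\ell))_{0\le k,\ell\le J}$ is positive semidefinite, with unit diagonal and rank at most $N$. Comparing its trace and Hilbert–Schmidt norm, as in the Welch bound, gives
$$
\frac{(J+1)^2}N\le(J+1)\Big(1+2\sum_{n=1}^J|h(n)|^2\Big),
\qquad\text{hence}\qquad
\sum_{n=1}^J|h(n)|^2\ge\frac J{4N}.
$$
Terms with $|h(n)|^2\le1/(8N)$ contribute at most $J/(8N)$. The other terms fall into $\lambda$ classes of the form $\beta^2<|h(n)|^2\le2\beta^2$. Therefore there are $\beta\in[(8N)^{-1/2},1]$ and $A\subset\{1,\dots,J\}$ with
$$
|h|\ge\beta\ \text{ on }A,\qquad|A|\ge\frac J{16N\lambda\beta^2}=\frac{64}{\beta^2}.
$$

**Step 2: a large spurious correlation.** We construct a polynomial $u$ with at most $M-1$ frequencies, all in $A$ and with coefficients of modulus $R$, whose correlation at frequency $0$ satisfies
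$$
\mu\{t:|z_0(t)|\ge4\}\ge\vartheta:=\gamma\min\{1,MR^2/J\}.
\tag{4.7}
$$
By Fubini's theorem it suffices to give a random $u$ with $\mathbb P(|z_0(t)|\ge4)\ge\vartheta$ for each $t$. Put $a=R\beta$. The assumption on $N$ gives $a\ge32/M$.

Suppose first that $(M-1)a^2\ge32$. Choose $\lceil32/a^2\rceil$ elements of $A$ and give their coefficients independent uniform phases. Then $\sigma^2:=\mathbb E|z_0(t)|^2\ge32$ and $\mathbb E|z_0(t)|^4\le2\sigma^4$. The Paley–Zygmund inequality gives $\mathbb P(|z_0(t)|\ge4)\ge1/8$.

Now suppose that $(M-1)a^2<32$. Then $M-1\le|A|/2$ and $a<6$. Set $b=\lceil8/a\rceil$, so that $b\le16/a\le M/2$. From $A$, taken in increasing order, form $Q=\lfloor|A|/b\rfloor$ blocks of $b$ successive elements. Their diameters sum to at most $J$. Hence at least $Q/2$ of them have diameter at most
$$
2J/Q\le4Jb/|A|\le Jb\beta^2/16=:w,
$$
and $w\ge1$. Choose $r=\lfloor(M-1)/b\rfloor\le Q/2$ such blocks $A_1,\dots,A_r$, and put
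$$
P_i(t)=R\sum_{n\in A_i}|h(n)|e_n(t).
$$
After factoring out the first frequency of $A_i$, we see that $|P_i(t)|\ge ab\cos(\pi/3)\ge4$ for $|t|\le1/(6w)$. This arc has measure at least $1/(6w)$ in both models.

Let $\tau_i\in G$ and $\varepsilon_i\in\{\pm1\}$ be independent and uniform. By (2.1) we can choose the phases of $u$ so that $z_0(t)=\sum_i\varepsilon_iP_i(t-\tau_i)$. If one summand has modulus at least $4$, then so does the sum for at least one of the two choices of its sign. Thus
$$
\mathbb P(|z_0(t)|\ge4)\ge\frac12\left(1-\Big(1-\frac1{6w}\Big)^r\right)\ge\frac14\min\Big\{1,\frac r{6w}\Big\}.
$$
Since $r\ge M/(4b)$ and $b\le16/a$, we have $r/w\ge MR^2/(64J)$. This proves (4.7).

**Step 3: adding a small coefficient.** Neither $0$ nor $D-1$ is a frequency of $u$. By (4.7) we can label these two indices $k$ and $\ell$ so that the correlations $\alpha=z_k(t)$ and $\xi=z_\ell(t)$ of $u$ satisfy $|\xi|\ge\max\{4,|\alpha|\}$ on a set of measure at least $\vartheta/2$. Fix $t$ in this set.

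Let $f=u+\omega e_k$, with $\omega$ uniform on the unit circle. Its correlations at $k$ and $\ell$ are $\alpha+\omega$ and $\xi+\omega\zeta$, where $\zeta=h(k-\ell)e_{k-\ell}(t)$. With $\kappa=1-|\zeta|\in[0,1]$ we have
$$
|\xi+\omega\zeta|^2-|\alpha+\omega|^2\ge|\xi|^2-|\alpha|^2-2\kappa+2\operatorname{Re}\big(\omega(\zeta\bar\xi-\bar\alpha)\big).
$$
If $|\alpha|\le(1-\kappa/2)|\xi|$, then $|\xi|^2-|\alpha|^2\ge8\kappa$, and the right side is nonnegative with probability at least $1/2$. Otherwise $|\zeta\bar\xi-\bar\alpha|\ge\kappa|\xi|/2\ge2\kappa$, and it is nonnegative with probability at least $1/3$. Hence for some $\omega$ thresholding fails for $f$ on a set of measure at least $\vartheta/6$. This $f$ is $M$-sparse with dynamic range $R$. ∎

### 4.4 Proofs of Theorem 3.4 and Proposition 3.5

Both examples are quadratic phases, which play a similar role for random sets in Altman [2]. In each case the support $T$ is a subgroup of $\mathbb Z_m^d$, and every translate $f(\cdot+t)$ is a unimodular multiple of $fe_\kappa$ for some $\kappa\in T$. Then $|z_\ell(t)|=|z_{\ell-\kappa}(0)|$ for all $\ell$. It therefore suffices to show that the first step of OMP fails at $t=0$.

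**Proof of Theorem 3.4.** The range of $N$ is empty unless $n$ exceeds a large absolute constant. Identify $G$ with $\mathbb F_2^n\times\mathbb F_2^{d-n-1}\times\mathbb F_2$, and write $x=(u,v,w)$. For an $n\times(d-n-1)$ matrix $A$ of rank $n$ over $\mathbb F_2$, let $f_A(x)=(-1)^{u\cdot Av}$. Its coefficients equal $\pm M^{-1/2}$ on the subgroup
$$
T_A=\{(a,A^{\mathsf T}b,0):a,b\in\mathbb F_2^n\}
$$
and vanish elsewhere. Expanding the bilinear exponent verifies the translation property above. The number of matrices lies between $2^{n(d-n-2)}\ge2^{nd/4}$ and $2^{nd}$.

Two distinct functions $f_A$ differ on at least a quarter of $G$. By Hoeffding's inequality, all pairs differ on at least $N/8$ sampling points, except with probability $2^{2nd}e^{-N/32}\le D^{-3}$.

Call $A$ *regular* if the correlations of $f_A$ satisfy $|z_k(0)|\le2M^{-1/2}$ for all $k\in T_A$. A given $A$ is irregular with probability at most $2Me^{-N/(2M)}\le D^{-3}$. Hence at least half of the matrices are regular, except with probability $2D^{-3}$.

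These events depend only on the $(u_j,v_j)$. Condition on values for which both hold. The signs $\varepsilon_j=(-1)^{w_j}$ remain independent and uniform. At the frequency $\ell=(0,0,1)\notin T_A$, the correlation of $f_A$ is $N^{-1}\sum_j\varepsilon_jf_A(x_j)$.

We use two facts about Bernoulli processes [15, Chapter 5]. Let $V\subset[-1,1]^N$ have pairwise Euclidean distances at least $a$, and let $Y=\max_{y\in V}\sum_j\varepsilon_jy_j$. Then
$$
\mathbb EY\ge\gamma\min\{a\sqrt{\log|V|},\,a^2\},\qquad\mathbb P(|Y-\mathbb EY|>r)\le Ce^{-\gamma r^2/N}.
$$
Apply these to the sample vectors of the regular $f_A$, with $a=\sqrt{N/2}$. Since $nd\le N$, except with probability $Ce^{-\gamma nd}\le D^{-3}$ some regular $A$ has $z_\ell(0)\ge\gamma\sqrt{nd/N}$. This exceeds $2M^{-1/2}$ if the constant in the upper bound on $N$ is small enough. The total exceptional probability is at most $4D^{-3}\le1/D$. ∎

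**Proof of Proposition 3.5.** Let $r=2n-1$, $q=3^r$ and $\omega=e^{2\pi i/3}$. Identify $G$ with $\mathbb F_q^2$, whose characters are $(x,y)\mapsto\omega^{\operatorname{Tr}(ax+by)}$. Take the parabola $X=\{(x,x^2):x\in\mathbb F_q\}$, so that $N=q=M^2/3$. Quadratic Gauss sums give $|h(a,b)|=N^{-1/2}$ for $b\ne0$, and $h(a,0)=0$ for $a\ne0$.

Choose linear coordinates $\xi_1,\dots,\xi_r$ on $\mathbb F_q$ in which the nondegenerate form $\operatorname{Tr}(x^2)$ equals $\sum_{i\le r}\alpha_i\xi_i^2$, with $\alpha_i\neq0$. Let
$$
f(x,y)=\omega^{\alpha_1\xi_1^2+\dots+\alpha_n\xi_n^2}.
$$
Its coefficients have modulus $M^{-1/2}$ on the subgroup $T$ of characters that depend only on $\xi_1,\dots,\xi_n$, and vanish elsewhere. It has the required translation property. The characters in $T$ are orthogonal on $X$, so $|z_k(0)|=M^{-1/2}$ for $k\in T$. At $\ell=(0,1)\notin T$, a Gauss sum in the remaining $n-1$ coordinates gives $|z_\ell(0)|=3^{-(n-1)/2}=\sqrt3\,M^{-1/2}$. ∎

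## 5 Proofs of Lemmas 4.1 and 4.2

We return to the notation of Section 4.1 and write $\delta_k$ for the standard basis vectors.

### 5.1 Proof of Lemma 4.1

For fixed $x$, the number $F_p(x)$ is a bilinear form of the kind known as *forrelation* in quantum query complexity. Such forms can be estimated from few coordinates, as shown by Aaronson and Ambainis [1]. We use importance sampling as in Bravyi, Gosset, Grier and Schaeffer [3]. The useful feature here is that the sampled coordinates do not depend on $x$, so they give a short description of the whole function. Katz and Trevisan [8] use a related argument for locally decodable codes.

Fix $p=(c,g,\ell)$. Let $Y$ equal $\delta_k/\overline{c_k}$ with probability $|c_k|^2$, for $k\in T$, and $0$ with the remaining probability. Let $\tilde c$ be the average of $s$ independent copies of $Y$. Define $\tilde g$ from $g$ in the same way, independently. The errors $u=\tilde c-c$ and $v=\tilde g-g$ are centered, and for fixed vectors $b$,
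$$
\mathbb E|b^{\mathsf T}u|^2\le\|b\|_2^2/s,\qquad\mathbb E|b^{\mathsf T}v|^2\le\|b\|_2^2/s.
\tag{5.1}
$$

For $x\in G$ consider the matrix $H=(\Psi_{ak}e_{k-\ell(a)}(x))_{a\le K,\,k\in T}$. It has at most $M$ columns, and they are orthonormal. We have $F_p(x)=g^{\mathsf T}Hc$, and we put $\tilde F(x)=\tilde g^{\mathsf T}H\tilde c$. The three terms in
$$
\tilde F(x)-F_p(x)=v^{\mathsf T}Hc+g^{\mathsf T}Hu+v^{\mathsf T}Hu
$$
are uncorrelated. By (5.1), each of the first two has second moment at most $1/s$, and
$$
\mathbb E|v^{\mathsf T}Hu|^2\le\frac{\mathbb E\|Hu\|_2^2}s\le\frac{\|H\|_{\rm HS}^2}{s^2}\le\frac M{s^2}.
$$
With $\tau=s^{-1/2}+\sqrt M/s$, the total is at most $2\tau^2$. Hence $|\tilde F(x)-F_p(x)|\le4\tau$ with probability at least $7/8$.

Repeat the construction independently $r=\lceil4\log(2|\Omega|)\rceil$ times. By Hoeffding's inequality, more than half of the copies are $4\tau$-accurate at a given $x$, except with probability $e^{-r/4}\le1/(2|\Omega|)$. So there is an outcome for which this holds at every $x\in\Omega$.

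Fix one such outcome for each $p$ and record it. For a draw from $c$ record $(k,c_k)$, for a draw from $g$ record $(a,g_a,\ell(a))$, and for a zero draw record a blank. The record determines all $r$ functions $\tilde F$. Since the entries of $c$ and $g$ take at most $(12D+1)^2$ values, there are at most $(2D)^{Csr}$ records.

Partition $\mathcal P$ according to the record. If $p$ and $p'$ share a record, then at each $x\in\Omega$ their two majorities intersect. Thus $|F_p(x)-F_{p'}(x)|\le8\tau$. ∎

### 5.2 Proof of Lemma 4.2

Put $\eta=s^{-1/2}$, and let $P_S$ denote the coordinate projection onto $S\subset\Gamma$. Define operators from $\mathbb C^\Gamma$ to $L^2(\mu)$ by
$$
U_{a,l}\,c=\sum_kc_ke_k(t_a)e_{k-l}\quad(l\in\Gamma),\qquad W=\sum_ag_a\sqrt{w_a}\,U_{a,\ell(a)}.
$$
Each $U_{a,l}$ is an isometry, and $F_p=Wc$.

We need two properties of $W$. First, for every $x$,
$$
\sum_k|(W\delta_k)(x)|^2=\sum_k\Big|\sum_ag_a\overline{e_{\ell(a)}(x)}\,\Psi_{ak}\Big|^2\le\|g\|_2^2\le1.
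$$
Integrating gives
$$
\|W\|_{\rm HS}\le1.
\tag{5.2}
$$
Second, $\sum_a|g_a|\sqrt{w_a}\le1$. Hence $W$ lies in the convex hull of the set $\mathcal U=\{0,\pm2U_{a,l},\pm2iU_{a,l}\}$, which has at most $1+4D^3$ elements.

**Step 1: sampling the operator.** We use Maurey's empirical method; see [4, 9, 13]. For every nonempty $S\subset\Gamma$ and $n\ge1$, there is an average $W'$ of $n$ elements of $\mathcal U$ with
$$
\|(W-W')P_S\|\le6\sqrt{\frac{\log((n+1)|S|)}n}.
\tag{5.3}
$$
To prove this, take independent $\mathcal U$-valued $Y_1,\dots,Y_n$ with mean $W$. By symmetrization, the expected error of their average is at most $\frac2n\mathbb E\|\sum_i\varepsilon_iY_iP_S\|$, with independent random signs $\varepsilon_i$. Given the $Y_i$, the operators $Y_iP_S$ map a space of dimension $|S|$ into a common space of dimension at most $n|S|$. Now (5.3) follows from the matrix Khintchine inequality [16, Theorem 4.1.1], which gives
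$$
\mathbb E\Big\|\sum_i\varepsilon_iA_i\Big\|\le\Big(2\log(d_1+d_2)\sum_i\|A_i\|^2\Big)^{1/2}
$$
for $d_1\times d_2$ matrices $A_i$.

**Step 2: localization.** Using (5.3) with $S=\Gamma$ would cost an extra factor $\log D$, and naming $T$ would be too expensive. We instead find a set $S_*\subset\Gamma$, from a list of at most $\exp(CsL\log(2D))$ sets independent of $p$, such that
$$
|S_*|\le\exp(CL^2),\qquad\|WP_{T\setminus S_*}\|\le5\eta.
\tag{5.4}
$$

Since $s,|T|\le M\le N$, (5.3) with $n=\lceil CsL\rceil$ gives $W'$ with $\|(W-W')P_T\|\le\eta$. Let $A=W'^*W'$, and join distinct $k,k'\in\Gamma$ by an edge when $A_{kk'}\ne0$. There are $l_1,\dots,l_n$ such that each $W'\delta_k$ is a combination of the characters $e_{k-l_i}$. Therefore every vertex has at most $n^2$ neighbors. Let $B(k)$ be the ball of radius $q=\lceil L\rceil$ around $k$ in this graph. Then
$$
|B(k)|\le(n^2+1)^q\le\exp(CL^2),\qquad4^q\ge M.
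$$

Suppose that $S\subset T$ and $\|W'P_S\|>4\eta$. The positive semidefinite matrix $A_S=P_SAP_S$ then has $\operatorname{tr}A_S^q>(4\eta)^{2q}$. So some $k\in S$ satisfies
$$
(A_S^q)_{kk}>(4\eta)^{2q}/M\ge(2\eta)^{2q}.
$$
This entry is a sum over closed walks of length $q$ from $k$, and these stay in $B(k)$. It therefore equals $(A_{S\cap B(k)}^q)_{kk}$, and hence $\|W'P_{S\cap B(k)}\|>2\eta$. Thus some unit vector $v$ supported in $S\cap B(k)$ has $\|Wv\|>\eta$.

Start with $S=T$. As long as $\|W'P_S\|>4\eta$, remove such a ball from $S$. The vectors $v$ obtained have disjoint supports, so by (5.2) the process stops after at most $s$ removals. The union $S_*$ of the balls used satisfies (5.4). It is determined by $W'$ and the centers, which leaves at most $|\mathcal U|^n(D+1)^s\le\exp(CsL\log(2D))$ possibilities.

**Step 3: the partition.** Apply (5.3) to $S_*$. By (5.4), there is an average $W''$ of $\lceil CsL^2\rceil$ elements of $\mathcal U$ with $\|(W-W'')P_{S_*}\|\le\eta$. Group the triples $p$ according to the pair $(S_*,W'')$. There are at most $\exp(CsL^2\log(2D))$ groups.

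In each group fix the operator $W_0$ of one member. Every member then satisfies
$$
\|F_p-W_0P_{S_*}c\|_{L^2(\mu)}\le\|WP_{T\setminus S_*}\|+\|(W-W_0)P_{S_*}\|\le7\eta.
$$
By (5.2), $W_0$ has norm at most $1$ and at most $s$ singular values above $\eta$. The image of the unit ball under $W_0$ thus lies within $\eta$ of the unit ball of a complex subspace of dimension at most $s$. That ball has an $\eta$-net with at most $(1+2/\eta)^{2s}\le\exp(CsL)$ points.

Every $F_p$ in the group is therefore within $9\eta$ of a point of this net. Subdividing the group according to that point gives cells of diameter at most $18\eta$. Their total number is at most $\exp(CsL^2\log(2D))$. ∎
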